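# SECOND ORDER STRONG APPROXIMATIONS FOR THE BOOTSTRAP OF PARTIAL SUM AND HYBRID PROCESSES UNDER A CHEEGER CONDITION

Claude

*Autonomous unpublished manuscript*

We couple the bootstrap partial sum process directly with the random walk that it imitates. Let $F$ and $G$ be standardized laws, where $F$ satisfies Cheeger's inequality (as every log-concave law does) and $G$ is carried by an interval of length $O(\log m)$. We prove that their random walks of length $m$ can be coupled so that the $L_p$ error at every time, for $1\le p\le\log m$, is at most a power of $\log m$ times the Wasserstein distance between single steps, plus a negligible term. Consequently, for $n$ observations from $F$, the standardized bootstrap walk of length $n$ can be kept within $n^{-1/2}(\log n)^c$ of a true walk. This holds in quadratic mean at each time. It holds uniformly in time if the density is bounded away from zero on an interval carrying $F$. The rate is optimal up to logarithms, whereas the Gaussian approximation has an error of order $\log n$. Under the second assumption, the bootstrap is accurate to order $n^{-1}(\log n)^c$, in Lévy distance, for all 1-Lipschitz functionals of the studentized path. For the supremum of the studentized hybrid (CUSUM) process, the same rate holds in Kolmogorov distance for every Cheeger law with a bounded density.

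*2020 Mathematics Subject Classification.* Primary 60F17, 62G09. Secondary 60G50, 62G20.

*Key words and phrases.* Bootstrap; Strong approximation; Partial sums; Hybrid process; Wasserstein distance; Second order accuracy.

## 1. Introduction

Efron's bootstrap [11] is valued because it is often more accurate than the Gaussian limit. This was proved for the sample mean by Singh [21], and for many smooth statistics in the work surveyed by Hall [12]. The proofs compare two Edgeworth expansions, so they must be adapted to each statistic. For statistics that depend on a whole path, expansions are available only in special cases, such as unit root tests [20] and certain boundary crossing problems [15].

Strong approximations treat all Lipschitz functionals of a path at once. They were developed for bootstrapped empirical processes in [10] and [9], and for hybrids of empirical and partial sum processes in [13]. Alvarez-Andrade and Bouzebda [1] continue this program and single out rates of convergence as an important question. In these works the bootstrap process is approximated by a Gaussian process. A comparison that passes through the Gaussian limit cannot show that the bootstrap is better than that limit. We ask whether there is a strong approximation that does show it.

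Let $X_1,\dots,X_n$ be i.i.d. random variables with mean $\mu$ and variance $\sigma^2$, and let $F$ be the law of $(X_1-\mu)/\sigma$. Write $\bar X_n$ and $s_n^2=n^{-1}\sum_i(X_i-\bar X_n)^2$ for the sample mean and variance. Let $X_1^*,\dots,X_m^*$ be drawn with replacement from the sample. The standardized bootstrap walk

$$S_k^*=\frac1{s_n}\sum_{i=1}^k(X_i^*-\bar X_n),\qquad 1\le k\le m, \tag{1.1}$$

has as its step law the empirical law $G_n$ of the values $(X_i-\bar X_n)/s_n$. It is meant to imitate a walk $S_k$ with step law $F$. Neither walk is divided by $\sqrt m$. Thus, for $m=n$, second order accuracy calls for a coupling whose error tends to zero.

The two classical constructions do not achieve this. The first is that of Komlós, Major and Tusnády [16], which passes through a Wiener process and has an error of order $\log n$. By Bártfai's theorem [4], an almost sure error $o(\log n)$ in the Wiener approximation is impossible unless $F$ is normal. The second is that of Bickel and Freedman [5], which couples the steps one at a time. Its error at time $k$, in quadratic mean, is

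$$\sqrt k\;W_2(F,G_n), \tag{1.2}$$

where $W_p$ denotes the Wasserstein distance. At $k=n$ this is at least of order one. Direct pairings of a sample with a bootstrap sample have also been used for kernel estimators; see [18] and the discussion of bootstrap couplings in [7].

Our main result, Theorem 3.1, replaces the factor $\sqrt k$ in (1.2) by a power of a logarithm. It applies to two standardized step laws, one satisfying Cheeger's inequality and the other having a support of logarithmic size. For such laws, partial sums can be coupled almost as closely as single steps. The second law may be discrete, so the theorem applies to Efron's bootstrap without smoothing, and it gives an error $n^{-1/2}(\log n)^c$. We know of no earlier coupling of these two walks with a vanishing error.

The proof moves one product law to the other along a vector field. Each displacement of a step is cancelled by small opposite displacements of later steps, over all dyadic ranges. Equality of the means and variances makes the cost of each range bounded. Several ingredients are borrowed:

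- dyadic ranges come from [16], and the use of matching moments is Lindeberg's;
- splitting off a smooth component in order to integrate by parts is used, for instance, in [3];
- bounding a transport distance by a velocity field is the method of [19] and [17];
- integration by parts was brought into strong approximation, in a different form, by Chatterjee [8].

Section 2 fixes the notation and states the known results that we use. Section 3 contains the coupling theorem, and Section 4 applies it to the bootstrap. Section 5 treats the supremum of the hybrid process, allowing unbounded observations. The proofs are collected in Section 6.

## 2. Some preliminary results

We use the same letter for a law and its distribution function. For a random variable, $\|\cdot\|_p$ is the $L_p$ norm. The distance $W_p(F,G)$ is the norm of $F^{-1}-G^{-1}$ in $L_p(0,1)$. For $x\in\mathbb R^m$, put

$$\Sigma x=(x_1,\ x_1+x_2,\ \dots,\ x_1+\dots+x_m).$$

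Paths are compared in the maximum norm, and $A^r$ is the open $r$-neighbourhood of $A\subset\mathbb R^m$ in that norm. The letter $c$ denotes an absolute exponent, which may change from one statement to the next. We have not tried to make it small.

Let $\mathcal C(\kappa)$ be the class of laws $F$ with mean $0$, variance $1$ and a density $f$ such that

$$\min\{F(x),1-F(x)\}\le\kappa f(x)\quad\text{for almost every }x. \tag{2.1}$$

This is Cheeger's inequality on the line; see [6]. After standardization, it holds with some $\kappa$ for every nondegenerate log-concave law and every finite mixture of normal densities. It also follows from the condition

**(B)** $F$ has a density that is bounded away from zero on an interval and vanishes outside it.

The median of $F\in\mathcal C(\kappa)$ lies in $[-1,1]$. Integrating (2.1) therefore gives, for $Y$ with law $F$,

$$\mathbb P(|Y|>x)\le e^{-(x-1)/\kappa},\qquad x\ge1. \tag{2.2}$$

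The first result we need is the superposition principle [2, Theorem 8.2.1].

**Theorem 1.** *Let $(\mu_s)_{a\le s\le b}$ be a weakly continuous curve of probability measures on $\mathbb R^m$. Let $V_s(x)$ be a Borel vector field with $\int_a^b\int|V_s|^2\,d\mu_s\,ds<\infty$. Suppose that, for every $\Phi\in C_c^\infty(\mathbb R^m)$, the map $s\mapsto\int\Phi\,d\mu_s$ is absolutely continuous with derivative $\int V_s\cdot\nabla\Phi\,d\mu_s$. Then there is a random absolutely continuous curve $\xi(s)$ such that $\xi(s)$ has law $\mu_s$ for every $s$ and, almost surely, $\dot\xi(s)=V_s(\xi(s))$ for almost every $s$.*

The second is Rosenthal's inequality; see [14].

**Theorem 2.** *There is an absolute constant $C$ such that, for $p\ge2$ and independent centered variables $\eta_i$,*

$$\Big\|\sum_i\eta_i\Big\|_p\le Cp\Big\{\Big(\sum_i\|\eta_i\|_2^2\Big)^{1/2}+\Big(\sum_i\|\eta_i\|_p^p\Big)^{1/p}\Big\}.$$

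The third, from [16], is used only for Theorem 5.1.

**Theorem 3.** *Let the steps of a random walk $S$ have mean $0$, variance $1$ and a finite moment generating function near zero. Then $S$ can be coupled with a Wiener process $\mathbb W$ so that, for all $n\ge1$ and $x\ge0$,*

$$\mathbb P\Big(\max_{k\le n}|S_k-\mathbb W(k)|>C_1\log n+x\Big)\le C_2e^{-C_3x},$$

*where $C_1,C_2,C_3>0$ depend only on the step law.*

## 3. Strong approximation of one random walk by another

In the next theorem, a single parameter $L$ bounds the logarithm of the number of steps, the Cheeger constant of $F$, the support of $G$ and the order of the moments.

**Theorem 3.1.** *There are absolute constants $c$ and $L_0$ with the following property. Let $m\ge1$ and $L\ge\max(L_0,\log m)$. Let $F\in\mathcal C(L)$, and let $G$ be any law on $[-L,L]$ with mean $0$ and variance $1$. Put*

$$\Delta_p=W_p(F,G)+e^{-L}.$$

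*Then there is a coupling of $Y\sim F^{\otimes m}$ and $Y'\sim G^{\otimes m}$ such that the walks $S=\Sigma Y$ and $S'=\Sigma Y'$ satisfy*

$$\max_{k\le m}\|S_k-S_k'\|_p\le L^c\Delta_p\qquad\text{for all }1\le p\le L. \tag{3.1}$$

*In the same coupling, $Q=\sum_iY_i^2$ and $Q'=\sum_iY_i'^2$ satisfy*

$$\|Q-Q'\|_L\le L^c(\sqrt m\,\Delta_2+\Delta_L), \tag{3.2}$$

*and, for every $k\le m$ and every Borel set $A\subset\mathbb R^m$,*

$$\mathbb E\big[|S_k-S_k'|\,;\,S\in A\big]\le L^c\Delta_1\,\mathbb P\big(S\in A^{L^c}\big)+e^{-L}. \tag{3.3}$$

Markov's inequality and (3.1) with $p=L$ give the uniform bound

$$\mathbb P\Big(\max_{k\le m}|S_k-S_k'|>e^2L^c\Delta_L\Big)\le me^{-2L}\le e^{-L}. \tag{3.4}$$

Inequality (3.2) will allow us to studentize. Inequality (3.3) says that the error does not concentrate on a rare event of the path, such as a near miss of a boundary.

**Remark 3.1.** Every coupling has $\|S_1-S_1'\|_p\ge W_p(F,G)$. Hence (3.1) is optimal apart from the factor $L^c$ and the term $e^{-L}$. If $F$ is normal and $G$ is a fixed bounded law, (3.4) is the approximation of [16] with a worse power of the logarithm. What is new is the factor $\Delta_p$, which is small when the two laws are close, however far they are from normal.

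**Remark 3.2.** The assumption on $F$ cannot simply be dropped. Let $\varepsilon,\varepsilon'$ be independent symmetric signs. Let $F$ be the law of $\varepsilon$, and $G$ that of $(1-1/m)^{1/2}\varepsilon+m^{-1/2}\varepsilon'$. Then $W_\infty(F,G)\le2m^{-1/2}$. On the event $\max_k|S_k-S_k'|<1/4$, each $Y_i$ must equal $\operatorname{sgn}Y_i'$. Since $\sum_i(Y_i'-\operatorname{sgn}Y_i')$ is asymptotically standard normal, this event has probability less than $1/4$ for large $m$, in every coupling.

## 4. Approximations of the bootstrapped partial sum process

Throughout Sections 4 and 5, $F\in\mathcal C(\kappa)$ for some $\kappa$, the number $K\ge1$ is fixed, and $C$ depends only on $F$ and $K$. The symbols $\mathbb P^*$ and $\mathbb E^*$ refer to a fixed value of the sample. We write $Q^*$ and $Q$ for the sums of the squared steps of $S^*$ and $S$.

**Theorem 4.1.** *There are sets $E_n$ of samples, with $\mathbb P(E_n)\ge1-Cn^{-K}$, such that the following holds. For every sample in $E_n$ and every $m\ge1$, the walk (1.1) can be coupled with a walk $S$ with step law $F$ so that*

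$$\max_{k\le m}\big(\mathbb E^*|S_k^*-S_k|^2\big)^{1/2}\le C\,\frac{\log^c(m+n)}{\sqrt n}. \tag{4.1}$$

*If (B) holds, the same coupling satisfies*

$$\mathbb P^*\Big(\max_{k\le m}|S_k^*-S_k|+\frac{|Q^*-Q|}{\sqrt m}>C\,\frac{\log^c(m+n)}{\sqrt n}\Big)\le\frac{C}{(m+n)^{K}}. \tag{4.2}$$

The resample size enters only through its logarithm. For example, the error is $O(n^{-1/4})$ for as many as $\exp(n^{1/(4c)})$ steps.

The next result shows that the power of $n$ cannot be improved in (4.1) or in (4.2).

**Proposition 4.1.** *There are functions $M_n$ of the sample, converging in law to a nondegenerate centered normal variable, such that every coupling satisfies*

$$\mathbb E^*\min\{|S_1^*-S_1|,2\}\ge n^{-1/2}|M_n|.$$

For $x\in\mathbb R^n$, let $\hat\sigma^2(x)=n^{-1}\sum_ix_i^2-(n^{-1}\sum_ix_i)^2$. Define the studentized path $\mathbb S(x)=\Sigma x/(\sqrt n\,\hat\sigma(x))$, with $\mathbb S(x)=0$ if $\hat\sigma(x)=0$. Take $m=n$ and put

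$$\mathbb S_n=\mathbb S\big((X_i-\mu)_{i\le n}\big),\qquad\mathbb S_n^*=\mathbb S\big((X_i^*-\bar X_n)_{i\le n}\big).$$

**Corollary 4.1.** *Assume (B), and let $\delta_n=Cn^{-1}\log^cn$. On $E_n$, the Prokhorov distance between the bootstrap law of $\mathbb S_n^*$ and the law of $\mathbb S_n$ is at most $\delta_n$. In particular, simultaneously for all $y$ and all functionals $\Phi$ that are 1-Lipschitz in the maximum norm,*

$$\mathbb P(\Phi(\mathbb S_n)\le y-\delta_n)-\delta_n\le\mathbb P^*(\Phi(\mathbb S_n^*)\le y)\le\mathbb P(\Phi(\mathbb S_n)\le y+\delta_n)+\delta_n.$$

The functional need not be differentiable or possess an Edgeworth expansion.

**Remark 4.1.** Condition (2.1) alone does not imply (4.2). For exponential observations, the largest point in the support of $G_n$ is $\log n+O_{\mathbb P}(1)$. With a probability that does not tend to zero, one of the first $n$ true steps exceeds this point by $1$. The maximal error is then at least $1/2$.

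## 5. Bootstrap for the hybrid process and for maximal partial sums

For maxima of partial sums, an isolated error of the kind in Remark 4.1 matters only if it occurs near the maximum. Inequality (3.3) makes this unlikely, and it allows us to dispense with (B). For $\iota\in\{0,1\}$ and $x\in\mathbb R^n$, put

$$T(x)=\max_{k\le n}\Big|\mathbb S(x)_k-\iota\,\frac kn\,\mathbb S(x)_n\Big|.$$

Let $T_n=T((X_i-\mu)_{i\le n})$ and $T_n^*=T((X_i^*-\bar X_n)_{i\le n})$.

For $\iota=0$, $T_n$ is the studentized maximal partial sum. For $\iota=1$, it is the studentized CUSUM statistic. It then has the law of $\sup_t|\mathbb A_n(t)|/(\sqrt n\,s_n)$, where

$$\mathbb A_n(t)=\sum_{i=1}^n(X_i-\bar X_n)\mathbb 1_{\{U_i\le t\}},\qquad0\le t\le1,$$

and the $U_i$ are i.i.d. uniform variables independent of the $X_i$. This is the hybrid process of [1, Section 7], with the law of the marks now unknown.

**Theorem 5.1.** *Suppose that $F\in\mathcal C(\kappa)$ has a bounded density. Then, for $\iota\in\{0,1\}$, on $E_n$,*

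$$\sup_y\big|\mathbb P^*(T_n^*\le y)-\mathbb P(T_n\le y)\big|\le C\,\frac{\log^cn}{n}. \tag{5.1}$$

*If $\hat y_\alpha=\inf\{y:\mathbb P^*(T_n^*\le y)\ge1-\alpha\}$, then*

$$\sup_{0<\alpha<1}\big|\mathbb P(T_n\le\hat y_\alpha)-(1-\alpha)\big|\le C\,\frac{\log^cn}{n}. \tag{5.2}$$

## 6. Proofs

### Proof of Theorem 3.1

In this proof, $a\lesssim b$ means $a\le L^Cb$ for an absolute constant $C$, and $L_0$ is taken sufficiently large. We write $W_p=W_p(F,G)$. Until the last step, we assume that $F$ is also carried by $[-L,L]$, so that $W_p\le2L$. Put $J=[-1/(4L),1/(4L)]$.

We first construct a law from which both $F$ and $G$ can be reached at a small speed. The norm of $L_p(H)$ is written $\|\cdot\|_{H,p}$.

**Lemma 6.1.** *There is a law $H$ on $[-2L,2L]$ with a density $h$ such that, almost everywhere,*

$$\min(H,1-H)\le3Lh\quad\text{on }\mathbb R,\qquad h\ge\frac1{8L^3}\quad\text{on }J. \tag{6.1}$$

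*For each $R\in\{F,G\}$ there is a bounded function $v$ such that*

$$\int\psi\,d(R-H)=\int v\psi'\,dH\qquad\text{for all }\psi\in C^1(\mathbb R), \tag{6.2}$$

$$\int v\,dH=\int xv(x)\,H(dx)=0,\qquad\|v\|_{H,p}\le3W_p\quad(p\ge1). \tag{6.3}$$

*Proof.* Let $U$ and $\Theta$ be independent and uniform on $[0,1]$ and $[0,3/2]$, respectively. Put

$$Y=F^{-1}(U),\qquad D=G^{-1}(U)-Y,\qquad Y^\circ=Y+\Theta D.$$

Then $|Y^\circ|\le2L$, $\mathbb ED=0$ and $2\mathbb E[YD]=-\mathbb ED^2$. Since $\mathbb E\Theta=\mathbb E\Theta^2=3/4$, the variable $Y^\circ$ has mean $0$ and variance $1$. It has a density $f^\circ$, because it equals $Y$ when $D=0$ and is conditionally uniform on a segment otherwise. Set $h=(f+f^\circ)/2$.

Let $e(x)$ be the probability that $x$ lies on the segment from $Y$ to $Y+3D/2$. This segment has length at most $3L$, so $f^\circ\ge e/(3L)$ almost everywhere. Also $|H-F|\le e/2$. Hence

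$$\min(H,1-H)\le Lf+\tfrac32Lf^\circ\le3Lh.$$

Next, $1=\mathbb EY^2\le2L\,\mathbb EY_+$, which gives $\mathbb P(Y>1/(4L))\ge1/(4L^2)$. The same holds for $-Y$. By (2.1), $f\ge1/(4L^3)$ almost everywhere on $J$. This proves (6.1).

Each of $F,G,H$ is the law of $Y+\vartheta D$ for some $\vartheta\in[0,3/2]$ independent of $U$. Thus, with $\lambda(\theta)=\mathbb P(\vartheta_R>\theta)-\mathbb P(\vartheta_H>\theta)\in[-1,1]$,

$$\int\psi\,d(R-H)=\int_0^{3/2}\lambda(\theta)\,\mathbb E[D\psi'(Y+\theta D)]\,d\theta=\tfrac32\,\mathbb E[\lambda(\Theta)D\,\psi'(Y^\circ)].$$

This is (6.2) with $v(x)=\frac32\mathbb E[\lambda(\Theta)D\mid Y^\circ=x]\,f^\circ(x)/h(x)$. Jensen's inequality and $f^\circ\le2h$ give the bound on $v$. The choices $\psi(x)=x$ and $\psi(x)=x^2$ give the identities in (6.3). □

Fix $R$ and $v$, and put $\nu=R-H$. On the interval $\{0<H<1\}$ we have $h>0$ almost everywhere. For $x$ in this interval, let $I_x=(x,\infty)$ if $H(x)\ge1/2$, and $I_x=(-\infty,x)$ otherwise. For $g\ge0$ define

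$$\mathcal Tg(x)=\frac1{h(x)}\int_{I_x}g\,dH.$$

Jensen's inequality and (6.1) give $(\mathcal Tg)^p\le(3L)^{p-1}\mathcal T(g^p)$. The interval has length at most $4L$, so $\int\mathcal T(g^p)\,dH\le4L\int g^p\,dH$. Therefore $\|\mathcal Tg\|_{H,p}\le4L\|g\|_{H,p}$, and

$$\rho:=|v|+\mathcal T\big(|v|+\|v\|_{H,1}\big)\quad\text{satisfies}\quad\|\rho\|_{H,p}\lesssim W_p. \tag{6.4}$$

The next lemma replaces the displacement of one step by displacements whose coordinates sum to zero. Put

$$\varsigma=L^{-3},\qquad r_j=2^j\lceil L^{10}\rceil,\qquad\tau_j=r_j\varsigma^2\ge2^jL^4\qquad(j\ge0).$$

Let $Z=(Z_0,Z_1,\dots)$ have independent coordinates, with $Z_0\sim H$ and $Z_l\sim N(0,\varsigma^2)$ for $l\ge1$. Let $b_{-1}=(1,0,0,\dots)$. For $j\ge0$, let $b_j$ have the entry $1/r_j$ in positions $1,\dots,r_j$ and zero elsewhere. We write $\partial_b$ for the derivative in the direction $b$.

**Lemma 6.2.** *There are variables $\gamma_j$, $j\ge0$, with $\gamma_j$ a function of $(Z_0,\dots,Z_{r_j})$, such that*

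$$\mathbb E[v(Z_0)\,\partial_{b_{-1}}\Phi(Z)]=\sum_{j\ge0}\mathbb E[\gamma_j\,\partial_{b_{j-1}-b_j}\Phi(Z)] \tag{6.5}$$

*for every $C^1$ function $\Phi$ of finitely many coordinates whose gradient has polynomial growth. Moreover,*

$$|\gamma_0|\le\omega\,\rho(Z_0),\qquad\|\omega\|_{2L}\lesssim1,\qquad\|\gamma_j\|_{2L}\lesssim2^{-j}W_1\quad(j\ge1), \tag{6.6}$$

*where $\omega$ is a function of $Z_1,\dots,Z_{r_0}$.*

*Proof.* For a finitely supported vector $b$ whose coordinate $0$ vanishes, define

$$\Psi(b)=\int\mathbb E\,\Phi\big(Z+(x-Z_0)b\big)\,\nu(dx).$$

Since $\nu$ has total mass zero and $\Phi$ depends on finitely many coordinates, $\Psi(b_j)\to0$. We compute the differences $\Psi(b_{j-1})-\Psi(b_j)$ for $j\ge1$, and then compare $\Psi(b_0)$ with the left side of (6.5).

*The terms $j\ge1$.* Put $\eta=b\cdot Z/\varsigma^2$ and $q=b\cdot b/\varsigma^2$, so that $\eta\sim N(0,q)$. Given $Z_0$, the law of $Z+tb$ has density

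$$\mathcal E_b(t)=\exp(t\eta-t^2q/2)$$

with respect to that of $Z$. Let $b^\theta=\theta b_{j-1}+(1-\theta)b_j$ and $\chi_\theta(t)=t\,\mathcal E_{b^\theta}(t)$. Differentiating $\Psi(b^\theta)$ in $\theta$ and using this density, we obtain

$$\Psi(b_{j-1})-\Psi(b_j)=\mathbb E[\gamma_j\,\partial_{b_{j-1}-b_j}\Phi(Z)],\qquad\gamma_j=\int_0^1\!\!\int\chi_\theta(x-Z_0)\,\nu(dx)\,d\theta.$$

By (6.2), the inner integral equals $\int v(x)\chi_\theta'(x-Z_0)\,H(dx)$. By (6.3), we may subtract from $\chi_\theta'$ its Taylor polynomial of degree one at $0$. Since $|x-Z_0|\le4L$,

$$|\gamma_j|\le4L\,\|v\|_{H,1}\int_0^1\!\!\int_{-4L}^{4L}|\chi_\theta'''(t)|\,dt\,d\theta.$$

For $b=b^\theta$ we have $q\le1/\tau_{j-1}\le2^{1-j}L^{-4}$. With $\eta_t=\eta-tq$,

$$\chi_\theta'''(t)=\big\{3(\eta_t^2-q)+t(\eta_t^3-3q\eta_t)\big\}\,\mathcal E_b(t).$$

For $|t|\le4L$,

$$\|\eta_t\|_{12L}\lesssim\sqrt q,\qquad\|\mathcal E_b(t)\|_{4L}=e^{(4L-1)t^2q/2}\le e^{32/L}.$$

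Hölder's inequality gives $\|\chi_\theta'''(t)\|_{2L}\lesssim q\lesssim2^{-j}$. The bound on $\gamma_j$ follows.

*The term $j=0$.* Let $\zeta=Z_1+\dots+Z_{r_0}$, and let $\phi$ be its $N(0,\tau_0)$ density. The variables $Z_l-\zeta/r_0$ for $1\le l\le r_0$, together with the $Z_l$ for $l>r_0$, are independent of $(Z_0,\zeta)$. Condition on them, and write $\Phi(Z)=\varphi(x,y)$ with $x=Z_0$ and $y=Z_0+\zeta$. Then

$$\partial_{b_0}\Phi=\partial_y\varphi,\qquad\partial_{b_{-1}-b_0}\Phi=\partial_x\varphi.$$

Put $g_y(x)=-v(x)\phi'(y-x)$ and $\bar g_y=\int g_y\,dH$. Integration by parts in $y$ gives

$$\mathbb E[v(Z_0)\,\partial_{b_0}\Phi(Z)]=\iint\varphi(x,y)\,g_y(x)\,H(dx)\,dy.$$

In the same way, using (6.2) first,

$$\Psi(b_0)=\int v(x')\,\mathbb E[\partial_y\varphi(Z_0,x'+\zeta)]\,H(dx')=\iint\varphi(x,y)\,\bar g_y\,H(dx)\,dy.$$

The function $g_y-\bar g_y$ has $H$-integral zero. Integrating by parts in $x$, we see that the difference of the last two displays is $\mathbb E[w\,\partial_x\varphi]$, where

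$$w=\frac1{h(Z_0)\phi(\zeta)}\int_{Z_0}^\infty(g_y-\bar g_y)\,dH\quad\text{evaluated at }y=Z_0+\zeta.$$

Set $\gamma_0=v(Z_0)+w$ and remove the conditioning. We have shown that

$$\mathbb E[v(Z_0)\,\partial_{b_{-1}}\Phi(Z)]=\mathbb E[\gamma_0\,\partial_{b_{-1}-b_0}\Phi(Z)]+\Psi(b_0),$$

which completes the proof of (6.5).

Up to sign, the integral in $w$ may be taken over $I_{Z_0}$. Furthermore,

$$\sup_{|t|\le4L}\frac{|\phi'(\zeta+t)|}{\phi(\zeta)}\le\omega:=1+\frac{|\zeta|+4L}{\tau_0}\,e^{4L|\zeta|/\tau_0}.$$

Hence $|\gamma_0|\le\omega\rho(Z_0)$. Since $\tau_0\ge L^4$, we have $\|\omega\|_{2L}\lesssim1$. □

We now define a curve of laws that passes near $F$, $H$ and $G$. Let $N$ be the law $N(0,\varsigma^2)$, and let $N^{\rm o}$ be its restriction to the complement of $J$. The mass $\epsilon$ of $N^{\rm o}$ is at most $2e^{-L^4/32}\le e^{-L^3}$. For $|s|\le s_0:=1-e^{-L^3}$, put

$$P_s=\frac{(1-|s|)H+|s|R+N^{\rm o}}{1+\epsilon},$$

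where $R=F$ for $s<0$ and $R=G$ for $s\ge0$.

**Lemma 6.3.** *For $0<|s|\le s_0$ there are random vectors $\xi\sim P_s^{\otimes m}$ and $V$ in $\mathbb R^m$, whose joint law depends measurably on $s$, such that*

$$\frac d{ds}\int\Phi\,dP_s^{\otimes m}=\frac{L^7\operatorname{sgn}s}{1-|s|}\,\mathbb E[V\cdot\nabla\Phi(\xi)],\qquad\Phi\in C_c^\infty(\mathbb R^m). \tag{6.7}$$

*With $u=\Sigma V$, we have, for $k\le m$, $1\le p\le L$ and Borel sets $A$,*

$$\|u_k\|_p\lesssim W_p, \tag{6.8}$$

$$\|V\cdot\xi\|_L\lesssim\sqrt m\,W_2+W_L, \tag{6.9}$$

$$\mathbb E[|u_k|\,;\,\Sigma\xi\in A]\lesssim W_1\big\{\mathbb P(\Sigma\xi\in A^{5L})+e^{-L}\big\}. \tag{6.10}$$

*Proof.* Put $\pi_s=(1-|s|)L^{-7}/(1+\epsilon)$. The density of $L^{-7}N$ is at most $L^{-4}$, which is at most $h/2$ on $J$. Hence $P_s\ge\pi_s(H+N)$.

We can therefore generate an infinite i.i.d. sequence $\xi_1,\xi_2,\dots$ with law $P_s$ by first drawing independent labels. An index is *mobile* with probability $\pi_s$, and its value then has law $H$. It is *Gaussian* with probability $\pi_s$, and its value then has law $N$. Otherwise its value is drawn from the normalized remainder of $P_s$. Let $\xi=(\xi_1,\dots,\xi_m)$, and let $\mathcal M$ be the set of mobile indices $i\le m$. The product rule and (6.2) give

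$$\frac d{ds}\int\Phi\,dP_s^{\otimes m}=\frac{\operatorname{sgn}s}{(1+\epsilon)\pi_s}\,\mathbb E\sum_{i\in\mathcal M}v(\xi_i)\,\partial_i\Phi(\xi).$$

Condition on the labels. For $i\in\mathcal M$, apply Lemma 6.2 with $Z_0=\xi_i$ and with $Z_l$ the value at the $l$-th Gaussian index after $i$, keeping all other values fixed. These Gaussian indices may exceed $m$. Call the resulting variables $\gamma_{ij}$ and $\omega_i$. Let $d_{ij}\in\mathbb R^m$ be obtained by placing the entries of $b_{j-1}-b_j$ at the corresponding indices and keeping the first $m$ coordinates. Then (6.7) holds with

$$V=\sum_{i\in\mathcal M}\sum_{j\ge0}\gamma_{ij}d_{ij}.$$

Write $\|\cdot\|_p'$ for the norm conditional on the labels. By (6.4), (6.6) and the conditional independence of $\omega_i$ and $\xi_i$,

$$\|\gamma_{ij}\|_p'\lesssim2^{-j}W_p\qquad(j\ge0,\ p\le L). \tag{6.11}$$

Let $\ell$ be the largest number of elements of $\mathcal M$ with no Gaussian index between them, with $\ell=1$ if $\mathcal M$ is empty. The two labels are equally likely, so $\mathbb P(\ell>t)\le m2^{-t}$ for integers $t\ge1$. Since $\log m\le L$, the numbers $n_j=\min(m,r_j\ell)$ satisfy

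$$\sum_{j\ge0}2^{-j}n_j\lesssim\ell,\qquad\|\ell\|_L\lesssim1. \tag{6.12}$$

*Proof of (6.8).* The entries of each $b_j$ are nonnegative and sum to one. Hence $|(\Sigma d_{ij})_k|\le1$, and this partial sum vanishes unless $i$ belongs to

$$\mathcal M_j(k)=\{i\in\mathcal M:\ i\le k,\ (i,k]\text{ contains fewer than }r_j\text{ Gaussian indices}\}.$$

This set has at most $n_j$ elements, and

$$|u_k|\le\sum_{j\ge0}\ \sum_{i\in\mathcal M_j(k)}|\gamma_{ij}|. \tag{6.13}$$

Now (6.8) follows from (6.11) and (6.12).

*Proof of (6.9).* Put $\Gamma_{ij}=\gamma_{ij}\,d_{ij}\cdot\xi$. Given the labels, $|d_{ij}\cdot\xi|$ is at most $2L$ plus the modulus of a centered normal variable of variance at most one, independent of $\xi_i$. So (6.4), (6.6) and the Cauchy–Schwarz inequality give

$$\|\Gamma_{ij}\|_p'\lesssim2^{-j}W_p\qquad(p\le L).$$

Apply (6.5) to $\Phi(x)=\frac12\sum_{l\le m}x_l^2$. For each $i\in\mathcal M$ it yields

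$$\sum_j\mathbb E[\Gamma_{ij}\mid\text{labels}]=\int xv(x)\,H(dx)=0.$$

Thus $V\cdot\xi=\sum_j\sum_i\bar\Gamma_{ij}$, where the bar denotes centering given the labels.

Fix $j$. Place $i\in\mathcal M$ in group $g$ if the number of Gaussian indices before $i$ lies in $[gr_j,(g+1)r_j)$. There are at most $m$ nonempty groups, each with at most $n_j$ members. The sum of $\bar\Gamma_{ij}$ over group $g$ depends only on the values at its members and on the Gaussian values numbered $gr_j+1,\dots,(g+2)r_j$. The sums over groups of the same parity are therefore conditionally independent. Theorem 2 and $m^{1/L}\le e$ give

$$\Big\|\sum_{i\in\mathcal M}\bar\Gamma_{ij}\Big\|_L'\lesssim2^{-j}n_j\,(\sqrt m\,W_2+W_L).$$

Summing over $j$ and using (6.12) proves (6.9).

*Proof of (6.10).* Given the labels, replace $\xi_i$, for one $i\in\mathcal M$, by an independent draw from $H$. This moves $\Sigma\xi$ by at most $4L$ and does not change $\omega_i$. The new configuration has the same conditional law as the old one and is independent of the original $\xi_i$. Hence

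$$\mathbb E[\omega_i\rho(\xi_i)\,;\Sigma\xi\in A\mid\text{labels}]\le\|\rho\|_{H,1}\,\mathbb E[\omega_i\,;\Sigma\xi\in A^{5L}\mid\text{labels}].$$

By (6.13), the left side of (6.10) is at most $\mathbb E[\Omega\,;\Sigma\xi\in A^{5L}]$, where

$$\Omega=\|\rho\|_{H,1}\sum_{i\in\mathcal M_0(k)}\omega_i+\sum_{j\ge1}\sum_{i\in\mathcal M_j(k)}|\gamma_{ij}|.$$

By (6.4), (6.6) and (6.12), $\|\Omega\|_L\lesssim W_1$. Hölder's inequality and the bound $x^{1-1/L}\le e(x+e^{-L})$ for $0\le x\le1$ finish the proof. □

**Construction of the coupling.** Apply Theorem 1 on $[-s_0,s_0]$ to the curve $P_s^{\otimes m}$ and to a jointly Borel version of the field

$$(s,x)\longmapsto\frac{L^7\operatorname{sgn}s}{1-|s|}\,\mathbb E[V\mid\xi=x].$$

Its hypotheses hold by (6.7) and (6.8). We obtain a random curve $\xi(s)$. Put

$$S(s)=\Sigma\xi(s),\qquad Q(s)=\sum_i\xi_i(s)^2,\qquad\Lambda_k=\int_{-s_0}^{s_0}|\dot S_k(s)|\,ds.$$

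We have $\int_{-s_0}^{s_0}(1-|s|)^{-1}ds=2L^3$. The inequalities of Jensen and Minkowski, together with (6.8) and (6.9), give

$$\|\Lambda_k\|_p\lesssim W_p\quad(p\le L),\qquad\|Q(s_0)-Q(-s_0)\|_L\lesssim\sqrt m\,W_2+W_L. \tag{6.14}$$

Since $W_L\le2L$, there is $r\lesssim1$ with $\mathbb P(\max_k\Lambda_k\ge r)\le e^{-L}$. Outside this event, any two of the paths $S(s)$ are at distance less than $r$. Using this fact before and after an application of (6.10), we find

$$\begin{aligned}\mathbb E[\Lambda_k\,;S(-s_0)\in A]&\le\int_{-s_0}^{s_0}\mathbb E[|\dot S_k(s)|\,;S(s)\in A^r]\,ds+\|\Lambda_k\|_2\,e^{-L/2}\\&\lesssim W_1\,\mathbb P\big(S(-s_0)\in A^{2r+5L}\big)+e^{-L/2}.\end{aligned} \tag{6.15}$$

The laws $P_{-s_0}$ and $P_{s_0}$ are within $2e^{-L^3}$ of $F$ and $G$, respectively, in total variation. On an extension of the probability space, choose $Y\sim F^{\otimes m}$ and $Y'\sim G^{\otimes m}$ equal to $\xi(-s_0)$ and $\xi(s_0)$ outside an event of probability at most $4me^{-L^3}$. Both $|S_k-S_k'|$ and $|Q-Q'|$ are bounded by $2mL^2$. The exceptional event therefore contributes less than $e^{-L}$ to their norms of order at most $L$.

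By (6.14) and (6.15), the theorem holds when $F$ is carried by $[-L,L]$, except that the last term of (3.3) is $L^ce^{-L/2}$.

**Removal of the support assumption.** Let $F\in\mathcal C(L)$ be arbitrary and let $Y_1\sim F$. When $|Y_1|>L^5$, replace $Y_1$ by an independent draw from $F$ conditioned on $[-L^5,L^5]$. Standardize the result and call it $\tilde Y_1$, with law $\tilde F$. By (2.2),

$$\|Y_1-\tilde Y_1\|_{2L}\le e^{-L^2}.$$

Conditioning on an interval preserves (2.1). Hence $\tilde F\in\mathcal C(2L)$, and $\tilde F$ is carried by $[-L^6,L^6]$.

Apply the case already proved to $\tilde F$ and $G$, with $L^6$ in place of $L$. Then generate the $Y_i$ from the $\tilde Y_i$, conditionally independently, with the joint law just described. The variables $\max_k|S_k-\tilde S_k|$ and $|Q-\tilde Q|$ have norms of order $L$ at most $e^{-3L}$. Also $W_p(\tilde F,G)\le W_p(F,G)+e^{-L^2}$ for $p\le L$. This gives (3.1) and (3.2).

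For (3.3), note that $\max_k|S_k-\tilde S_k|<1$ outside an event of probability at most $e^{-3L}$. Apply the bound for $\tilde S$ to the set $A^1$, and use the Cauchy–Schwarz inequality on the exceptional event. The additive terms total at most $L^Ce^{-3L/2}\le e^{-L}$. Increasing $c$ completes the proof. □

### Proof of Theorem 4.1

**Lemma 6.4.** *There are sets $E_n$, with $\mathbb P(E_n)\ge1-Cn^{-K}$, on which $G_n$ is carried by $[-C\log n,C\log n]$ and*

$$W_2(F,G_n)\le Cn^{-1/2}\log^{3/2}n.$$

*On $E_n$ we also have $W_\infty(F,G_n)\le Cn^{-1/2}\log^{1/2}n$ if (B) holds, and $\sup|G_n-F|\le Cn^{-1/2}\log^{5/2}n$ if $f$ is bounded.*

*Proof.* We may assume that $n$ is large, that $\mu=0$ and $\sigma=1$, and that $X_i=F^{-1}(U_i)$ with the $U_i$ i.i.d. uniform. Let $F_n$ and $\mathbb U_n$ be the empirical distribution functions of the $X_i$ and the $U_i$. Put $\delta=n^{-1}\log n$ and $\bar t=\min(t,1-t)$.

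Apply Bernstein's inequality at the points $j/n$, and use monotonicity and (2.2). With probability at least $1-Cn^{-K}$, we have $\max_i|X_i|\le C\log n$ and

$$|\mathbb U_n(t)-t|\le C\big(\sqrt{\bar t\delta}+\delta\big),\qquad0\le t\le1.$$

Let $E_n$ be this event. By inversion, the same bound holds for $|\mathbb U_n^{-1}(t)-t|$, with a larger $C$.

By (2.1), $F^{-1}$ is locally Lipschitz on $(0,1)$, with derivative at most $\kappa/\bar t$. So, for $\bar t\ge C'\delta$ with $C'$ large,

$$|F_n^{-1}(t)-F^{-1}(t)|^2\le C\delta/\bar t.$$

For the remaining $t$, use $|F_n^{-1}|\le C\log n$ and $|F^{-1}(t)|\le C\log(1/\bar t)$. Integration gives $W_2^2(F,F_n)\le C\delta\log^2n$. Both $|\bar X_n|$ and $|s_n-1|$ are at most $W_2(F,F_n)$, and

$$W_2^2(F_n,G_n)=\bar X_n^2+(s_n-1)^2.$$

This proves the first two assertions.

Under (B), $F^{-1}$ is Lipschitz and the observations are bounded. Hence $W_\infty(F,F_n)$ and $W_\infty(F_n,G_n)$ are both $O(\sqrt\delta)$. In general, standardization moves each observation by at most $Cn^{-1/2}\log^{5/2}n$. Together with $\sup|F_n-F|\le C\sqrt\delta$, this gives the last assertion when $f$ is bounded. □

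Fix a sample in $E_n$. Apply Theorem 3.1 with $G=G_n$ and $L=C'\log(m+n)$, where $C'\ge K$ is large enough for its hypotheses to hold. Inequality (3.1) with $p=2$ gives (4.1). Under (B),

$$\Delta_2\le\Delta_L\le Cn^{-1/2}\log^{1/2}n.$$

Then (4.2) follows from (3.4), (3.2) and Markov's inequality. □

### Proof of Proposition 4.1

Put $M_n=\sqrt n\int\sin x\,(G_n-F)(dx)$. The inequality follows from $|\sin x-\sin y|\le\min(|x-y|,2)$. Let $Y\sim F$. A Taylor expansion in $(\bar X_n,s_n)$ and the central limit theorem show that $M_n$ is asymptotically centered normal, with the variance of

$$\sin Y-Y\,\mathbb E\cos Y-\tfrac12Y^2\,\mathbb E[Y\cos Y].$$

This variance is positive, because the sine cannot agree with a polynomial on a set of positive Lebesgue measure. □

### Proof of Corollary 4.1

The map $\mathbb S$ is scale invariant, so we may evaluate it at the standardized steps $Y$ and $Y'$ of the coupling in Theorem 4.1. By Hoeffding's inequality and (4.2), outside an event of probability at most $C/n$ we have

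$$\max_k|S_k|\le C\sqrt{n\log n},\qquad\hat\sigma(Y)\ge\tfrac12,\qquad\max_k|S_k^*-S_k|\le Cn^{-1/2}\log^cn,$$

and

$$|\hat\sigma^2(Y')-\hat\sigma^2(Y)|\le\frac{|Q^*-Q|}n+\frac{|S_n^{*2}-S_n^2|}{n^2}\le C\,\frac{\log^cn}n.$$

There $\mathbb S(Y')$ and $\mathbb S(Y)$ differ by at most $Cn^{-1}\log^{c+1}n$ in the maximum norm. Both assertions follow. □

### Proof of Theorem 5.1

Fix a sample in $E_n$, with $n$ large. Call an event *negligible* if its probability is $O(n^{-4})$. We first consider $1/\log n\le y\le\log n$. All estimates are uniform in such $y$.

*Step 1: the coupling.* Couple $(Y_2,\dots,Y_n)$ and $(Y_2',\dots,Y_n')$ by Theorem 3.1, with $G=G_n$, $m=n-1$ and $L=C'\log n$, where $C'\ge4$ is large. With an independent uniform variable $U$, put $Y_1=F^{-1}(U)$ and $Y_1'=G_n^{-1}(U)$. Then $T(Y)$ has the law of $T_n$, and $T(Y')$ has the bootstrap law of $T_n^*$. Put

$$B_k=\sum_{i=2}^kY_i-\iota\,\frac kn\sum_{i=2}^nY_i,\qquad\beta_k=1-\iota\,\frac kn,\qquad z=y\sqrt n\,\hat\sigma(0,Y_2,\dots,Y_n),$$

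and define $B_k'$ in the same way from $Y'$. The event $T(Y)\le y$ means that

$$|B_k+\beta_kY_1|\le y\sqrt n\,\hat\sigma(Y)\quad\text{for all }k.$$

We ignore $k=n$ when $\iota=1$, since the left side is then zero. Thus $\beta_k\ge1/n$.

By Lemma 6.4 and (2.2), $\Delta_2\le Cn^{-1/2}\log^{3/2}n$ and $\Delta_L\le C\log n$. By (2.2), (3.2) and (3.4), outside a negligible event the quantities $|Y_1|$, $|Y_1'|$, $\max_k|S_k-S_k'|$ and $|Q-Q'|$ are bounded by a power of $\log n$. By Theorem 2 with $p=L$, so are $n^{-1/2}|\sum Y_i|$ and $n^{-1/2}|\sum(Y_i^2-1)|$. Therefore, with $\varepsilon=n^{-1/2}\log^{c_1}n$ for a large absolute $c_1$, outside a negligible event,

$$|Y_1|+|Y_1'|+\max_k|B_k-B_k'|+|z-y\sqrt n|\le\varepsilon\sqrt n, \tag{6.16}$$

$$|y\sqrt n\,\hat\sigma(Y)-z|+|y\sqrt n\,\hat\sigma(Y')-z|\le\varepsilon. \tag{6.17}$$

*Step 2: a disagreement requires a near miss.* Define

$$A_k(\eta)=\Big\{|B_k|\ge(y-\eta)\sqrt n,\ \ \max_l|B_l|\le(y+\eta)\sqrt n\Big\}.$$

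Suppose that (6.16) and (6.17) hold, and that exactly one of $T(Y)$ and $T(Y')$ is at most $y$. Then, for some $k$ and some choice of sign, $A_k(3\varepsilon)$ occurs and exactly one of the inequalities

$$\pm(B_k+\beta_kY_1)\le y\sqrt n\,\hat\sigma(Y),\qquad\pm(B_k'+\beta_kY_1')\le y\sqrt n\,\hat\sigma(Y')$$

holds. Put $x_0=(\pm z-B_k)/\beta_k$ and $d=(\varepsilon+|B_k-B_k'|)/\beta_k$. By (6.17), this forces

$$\min(Y_1,Y_1')\le x_0+d\qquad\text{and}\qquad\max(Y_1,Y_1')\ge x_0-d.$$

These two conditions confine $U$ to an interval of length at most $2d\sup f+2\sup|G_n-F|$. The variable $U$ is independent of $(x_0,d)$ and $A_k(3\varepsilon)$ jointly. By Lemma 6.4, the difference of probabilities in (5.1) is therefore at most

$$C\sum_k\beta_k^{-1}\,\mathbb E\big[\varepsilon+|B_k-B_k'|\,;A_k(3\varepsilon)\big]+O(n^{-4}).$$

The vector $B$ is a 2-Lipschitz function of the walk $S$ of Theorem 3.1. Moreover, with $S_0=S_0'=0$,

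$$|B_k-B_k'|\le|S_{k-1}-S_{k-1}'|+|S_{n-1}-S_{n-1}'|.$$

Apply (3.3) to both terms. With $\varepsilon'=n^{-1/2}\log^{c_2}n$ for a large absolute $c_2$, the bound becomes

$$\varepsilon'\sum_k\beta_k^{-1}\,\mathbb P(A_k(\varepsilon'))+O(n^{-2}). \tag{6.18}$$

*Step 3: counting near misses.* Let $\mathbb B(t)=\mathbb W(t)-\iota t\,\mathbb W(1)$ for $0\le t\le1$. Put $a=y+2\varepsilon'$, $\eta=4\varepsilon'\le a/2$ and $t=k/n$. Theorem 3, the Gaussian tail bound for oscillations between grid points, and symmetry give

$$\mathbb P(A_k(\varepsilon'))\le2p_k+O(n^{-4}),\qquad p_k=\mathbb P\Big(\mathbb B(t)\ge a-\eta,\ \sup_{[0,1]}\mathbb B\le a\Big).$$

The variance of $\mathbb B(t)$ is $t\beta_k$. On $[a-\eta,a]$, its density is at most

$$(t\beta_k)^{-1/2}e^{-a^2/(8t\beta_k)}\le C(t\beta_k)^2a^{-5}.$$

Given $\mathbb B(t)=x$ in this interval, the parts of the path before and after $t$ are independent. By the reflection principle, the first stays below $a$ with probability

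$$1-e^{-2a(a-x)/t}\le2a\eta/t.$$

The second does so with probability at most $2a\eta/(1-t)$ if $\iota=1$, and at most $\min\{1,\eta(1-t)^{-1/2}\}$ if $\iota=0$. Hence

$$\sum_k\beta_k^{-1}p_k\le\begin{cases}Ca^{-3}\,n\eta^3,&\iota=1,\\[2pt] Ca^{-4}\,\eta^2(1+n\eta),&\iota=0.\end{cases}$$

Since $a\ge1/\log n$, both bounds are at most $n^{-1/2}$ times a power of $\log n$. Inserting them in (6.18) proves (5.1) for $1/\log n\le y\le\log n$.

The events $\sup|\mathbb B|\le3/\log n$ and $\sup|\mathbb B|\ge(\log n)/3$ have probabilities $O(e^{-\log^2n/C})$. By Theorem 3 and the concentration of $\hat\sigma(Y)$, the events $T_n\le1/\log n$ and $T_n>\log n$ are negligible. Monotonicity of the two distribution functions extends (5.1) to all $y$.

*Step 4: coverage.* The distribution function $\mathcal K_n$ of $T_n$ is continuous for $n\ge3$. Indeed, the sample has a density, and $\{T=y\}$ lies in a finite union of zero sets of nonzero quadratic forms. Thus $\mathcal K_n(T_n)$ is uniform on $[0,1]$.

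Let $\delta_n$ be the right side of (5.1). On $E_n$ we have $|\mathcal K_n(\hat y_\alpha)-(1-\alpha)|\le\delta_n$. Hence, on $E_n$,

$$\{\mathcal K_n(T_n)<1-\alpha-\delta_n\}\subset\{T_n\le\hat y_\alpha\}\subset\{\mathcal K_n(T_n)\le1-\alpha+\delta_n\}.$$

Since $\mathbb P(E_n)\ge1-C/n$, this proves (5.2). □
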